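# Error Floors for Independent Policy Gradient in Networked Markov Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked Markov potential game is required to have a potential function only within each ball of radius $\kappa$. The known regret bound for independent policy gradient (IPG) in these games contains a term that does not vanish with the number of iterations. We determine how small this term can be on the $d$-dimensional torus. With discount factor $\gamma$, every agent's incentives are within $\tilde O(\gamma^{2\kappa})$ of those in an exact potential game. Nevertheless, under gradient domination, the worst-case limiting averaged Nash regret of IPG is $\tilde\Theta(\gamma^{\kappa})$ for $d=1$, $\Theta(\kappa^{-1/2})$ for $d=2$, and $\Theta(1)$ for $d\ge3$. The lower bounds come from finite games that concentrate many exponentially weak interactions onto a few agents. Ignoring small gradients reduces the floor to $\tilde O(\gamma^{2\kappa})$ in every dimension. Over all networked Markov potential games, no algorithm can guarantee a floor of smaller order than $\gamma^{2\kappa}$.

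## 1 Introduction

Scalable multi-agent reinforcement learning (MARL) rests on the observation that distant agents barely affect one another. When transitions are local and rewards are discounted, one agent's influence on another's value decays exponentially with their distance (Qu et al., 2022). An analysis can therefore neglect everything beyond some radius, and one expects the resulting error to be exponentially small in that radius.

Zhou et al. (2023) brought this idea to competitive problems through networked Markov potential games (NMPGs). The agents within each ball of radius $\kappa$ share a potential function, but the network as a whole need not have one. Their bound on the averaged Nash regret of IPG has two terms. One tends to zero with the number of iterations. The other is an *error floor* proportional to $\sqrt{\nu(\kappa)}$, where $\nu(\kappa)$ is an assumed bound on the sensitivity of a local potential to agents outside its ball.

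Exponential decay does not make $\nu(\kappa)$ small. On a large grid, any two neighbors are separated by the boundary of some ball, so $\nu(\kappa)$ is small only if even neighbors interact weakly (Appendix D.4). Yet the interactions that actually violate the potential property are between agents more than $2\kappa$ apart, and these are exponentially weak. This suggests that a better analysis could give an exponentially small floor. We therefore ask: *How fast does the error floor of IPG really decay with the radius of the local potentials?*

### 1.1 Main Contributions

We answer this question on the $d$-dimensional torus. The table gives worst-case floors over all network sizes. A tilde hides powers of $\kappa$.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| IPG, under gradient domination | $\tilde\Theta(\gamma^{\kappa})$ | $\Theta(\kappa^{-1/2})$ | $\Theta(1)$ |
| Thresholded IPG, under gradient domination | $\tilde O(\gamma^{2\kappa})$ | $\tilde O(\gamma^{2\kappa})$ | $\tilde O(\gamma^{2\kappa})$ |
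| Best localized policy, all NMPGs | $\tilde\Theta(\gamma^{2\kappa})$ | $\tilde\Theta(\gamma^{2\kappa})$ | $\tilde\Theta(\gamma^{2\kappa})$ |

Our main result is the lower bound in the first row. In dimension three, for arbitrarily large $\kappa$, there is a finite NMPG on which IPG has constant averaged regret forever. The gradients are exact, every action keeps probability at least $1/3$, and reducing the step size does not help. A second version of the example works for an open set of initializations.

The construction makes the agents' policies behave like a system of gears. Its analysis rests on a maximum principle showing that the gears never slip, despite the discrete steps and the distortion caused by the softmax parameterization.

### 1.2 Related Work

**Potential and Near-Potential Games.** Convergence of policy gradient in exact Markov potential games is studied by Leonardos et al. (2022), Ding et al. (2022), and Zhang et al. (2022). Anagnostides et al. (2026) prove lower bounds on convergence *time* in exact potential games, whereas we study the error left after unlimited time. Candogan et al. (2013) and Guo et al. (2023) give upper bounds for dynamics in near-potential games. Our Theorem 3 and the existence part of Theorem 4 use the standard argument from that literature, and Lemma 1 uses the path-sum potential of Monderer and Shapley (1996). We know of no earlier lower bound on the floor as a function of $\kappa$.

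**MARL in Networked Systems.** Localization errors that decay exponentially with a radius appear in Qu et al. (2020, 2022) and Ren et al. (2024), which study cooperative problems. Zhang et al. (2026) show that stationary points need not be Nash equilibria when agents observe only local states. For this reason we state gradient domination as an explicit assumption and verify it in our main example.

**Extended Gradient Systems.** Gallay and Slijepčević (2001, 2015) bound the flow of energy in formally gradient equations on unbounded domains. They show that time-periodic solutions are impossible in dimensions one and two but possible from dimension three. Slijepčević (2013) treats lattices, and Babichenko and Tamuz (2016) use spatially weighted potentials in graphical games. Our upper bound adapts these ideas, and the special role of dimension three comes from this line of work. Those periodic solutions draw energy from infinity. Our networks are finite and are driven only by exponentially weak interactions. Frequency doubling, one ingredient of our construction, is also used by Dagan et al. (2026) for regret lower bounds in general-sum games.

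## 2 Problem Description

We use the model of Zhou et al. (2023).

**Network Structure.** The $n=L^d$ agents are the vertices of the nearest-neighbor torus $(\mathbb Z/L\mathbb Z)^d$. We write $\operatorname{dist}$ for graph distance, $N_i^\kappa$ for the ball of radius $\kappa$ around $i$, and $\mathbf e$ for the first unit vector.

**Transitions and Rewards.** Each agent has finite local state and action spaces. Given the current state and action, the next local states are independent, and that of agent $i$ has law $P_i(\cdot\mid s_{N_i^1},a_i)$. The reward $r_i\in[0,1]$ depends on the states and actions in $N_i^{\kappa_r}$.

**Policies and Objectives.** A localized policy $\xi_i$ maps $s_i$ to a distribution over actions. Softmax policies have $\xi_i(a_i\mid s_i)\propto\exp(\theta_{i,s_i,a_i})$. For a fixed initial distribution, let
$$J_i=\sum_{t\ge0}\gamma^t\,\mathbb E\big[r_i(s(t),a(t))\big],\qquad g_i=\nabla_iJ_i,$$
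where $\nabla_i$ is the gradient in $\theta_i$.

**Performance Measures.** Let $\text{NE-Gap}_i(\xi)=\max_{\xi_i'}J_i(\xi_i',\xi_{-i})-J_i(\xi)$. For a sequence of policies, define
$$\text{Avg-Nash-Regret}(M)=\max_i\frac1M\sum_{m<M}\text{NE-Gap}_i(\xi(m)),\qquad \text{Avg-Grad}(M)=\max_i\frac1M\sum_{m<M}\|g_i(\theta(m))\|.$$

Unless stated otherwise, constants depend only on $d$, $\gamma$ and $\kappa_r$.

## 3 Networked MPGs

**Definition 1** (Zhou et al., 2023, who write $\kappa_G$ for $\kappa$). The game is a *$\kappa$-NMPG* if every agent $o$ has a function $\Phi_o$ of the joint policy such that any unilateral deviation by an agent $j\in N_o^\kappa$ changes $J_j$ and $\Phi_o$ by the same amount.

We take $\kappa\ge1$. The influence of agent $j$ on agent $i$ is controlled by
$$\psi_{ij}=6\sum_{t\ge\max\{0,\ \operatorname{dist}(i,j)-\kappa_r\}}(t+1)^2\gamma^t .$$
There are $O(r^{d-1})$ agents at distance $r\ge1$ from $i$. We can therefore fix a constant $\Lambda$ and a number $\delta=\Theta(\kappa^{d+1}\gamma^{2\kappa})$, both independent of $L$, such that
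$$\sum_j\psi_{ij}\le\Lambda,\qquad 2\sum_{j:\ \operatorname{dist}(i,j)>2\kappa}\psi_{ij}\le\delta. \tag{1}$$

Every NMPG is within $\delta$ of a potential game, in the following sense. The proof is in Appendix D.2.

**Lemma 1.** *In a $\kappa$-NMPG there are continuous functions $\varphi_j$ of the joint policy, smooth in $\theta$, with $|\varphi_j|\le1/(1-\gamma)$ and $\|\nabla_i\varphi_j\|\le\psi_{ij}$. Their sum $\Phi$ satisfies $\|g_i-\nabla_i\Phi\|\le\delta$. Under any unilateral deviation by $i$, the changes in $J_i$ and $\Phi$ differ by at most $\delta$.*

### 3.1 A Family of NMPGs

Our examples combine a short-range polynomial potential with small bets on the actions of distant agents. A bet can be settled only after the action has traveled across the network, so discounting limits its stake.

**Lemma 2.** *Let $\ell>2\kappa$ and $L\ge2\ell$. Choose a set of agents, called players, such that $i+\mathbf e$ is not a player when $i$ is. Let $U$ be a polynomial with one variable $x_i$ per player, and let $U_i$ be the sum of its monomials that contain $x_i$. Suppose that:*

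1. *$U$ has degree at most four in each variable.*
2. *$U_i$ involves only players within distance $\kappa_r-1$ of $i$, and the absolute values of its coefficients sum to at most $\gamma^8/2$.*
3. *Some players $i$ have a partner $i^*\in\{i\pm\ell\mathbf e\}$, which is also a player, and a stake $|\omega_i|\le\gamma^{\ell+8}/2$. The other players have $\omega_i=0$.*

*Then there is a $\kappa$-NMPG in which each non-player has one action, each player has actions $\pm1$ and a local state $\star$, and the players' objectives are*
$$J_i=\mathrm{const}+U_i(x)+\omega_i\,x_i\,x_{i^*},\qquad x_i=\xi_i(1\mid\star)-\xi_i(-1\mid\star).$$

The proof is in Appendix D.3.

## 4 Algorithm Design

### 4.1 Independent Policy Gradient

Our main object of study is Algorithm 1 of Zhou et al. (2023).

> **Algorithm 1 (IPG).** Set $\theta(0)=0$. In round $m$, every agent updates $\theta_i(m+1)=\theta_i(m)+\beta\, g_i(\theta(m))$.

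### 4.2 Thresholded Independent Policy Gradient

By Lemma 1, a gradient of norm at most $\delta$ may be entirely due to the failure of the potential property. The second algorithm ignores gradients of this order. It needs no additional communication.

> **Algorithm 2 (Thresholded IPG).** Run Algorithm 1, except that agent $i$ skips its update in any round in which $\|g_i(\theta(m))\|\le2\delta$.

## 5 Algorithm Analysis

### 5.1 Assumptions

Our bounds on gradients hold for every NMPG. One assumption converts them into upper bounds on regret.

**Assumption 1** (gradient domination). For some constant $H$, the iterates satisfy $\text{NE-Gap}_i(\theta(m))\le H\|g_i(\theta(m))\|$ for all $i$ and $m$.

This gives $\text{Avg-Nash-Regret}(M)\le H\cdot\text{Avg-Grad}(M)$. In the analysis of IPG by Zhou et al. (2023), the assumptions on state visitation and on the probability of greedy actions are used only to invoke such an inequality. We assume nothing about their function $\nu$.

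### 5.2 Results

We begin with the upper bound.

**Theorem 1.** *In any $\kappa$-NMPG, Algorithm 1 with $0<\beta\le1/(4\Lambda)$ and any initialization satisfies*
$$\limsup_{M\to\infty}\text{Avg-Grad}(M)=\begin{cases}O(\kappa\gamma^\kappa),&d=1,\\ O(\kappa^{-1/2}),&d=2,\\ O(1),&d\ge3.\end{cases}$$
*In every dimension, this limit is also $O(\sqrt n\,\delta)$.*

The step size $(1-\gamma)^3/(6|N_i^\kappa|)$ of Zhou et al. (2023) is covered once $\kappa$ is large. All three bounds are far larger than $\delta$. Our main theorem shows that this loss is real. Put
$$E_1(\kappa)=\kappa^{-1/2}\gamma^\kappa,\qquad E_2(\kappa)=\kappa^{-1/2},\qquad E_d(\kappa)=1\quad(d\ge3).$$

**Theorem 2.** *For every $d$ there is a reward radius $\kappa_r$ such that, for every $\gamma\in(0,1)$, the following holds with some constants $c,C>0$. Let $\kappa\ge C$ and $n\ge C\kappa^2\gamma^{-4\kappa}$.*

*(a) There is a $\kappa$-NMPG with at most two actions per agent on which, for every $\beta\in(0,1]$, Algorithm 1 keeps all action probabilities at least $1/3$, satisfies Assumption 1 with $H=2$, and has*
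$$\liminf_{M\to\infty}\text{Avg-Nash-Regret}(M)\ge c\,E_d(\kappa).$$

*(b) There are a $\kappa$-NMPG with at most two actions per agent and a neighborhood of $0$ such that, for every $\theta(0)$ in that neighborhood and every $\beta\in(0,1]$, IPG has*
$$\liminf_{M\to\infty}\text{Avg-Grad}(M)\ge c\,E_d(\kappa),\qquad\liminf_{M\to\infty}\text{Avg-Nash-Regret}(M)\ge c\,E_d(\kappa)^2 .$$

Theorems 1 and 2(a) match up to constants for $d\ge2$, and up to a factor $O(\kappa^{3/2})$ for $d=1$. For $d\ge3$ the network size is also nearly optimal, since Theorem 1 shows that a constant floor requires $n=\tilde\Omega(\gamma^{-4\kappa})$.

The number of iterations tends to infinity with the game fixed. So for $d\ge3$, no regret bound for IPG can have a size-independent floor that tends to zero with $\kappa$, even if its transient term may depend arbitrarily on the game. This does not contradict the bound of Zhou et al. (2023), because $\nu(\kappa)$ is not small in our games. It shows that exponential decay cannot replace their assumption on $\nu$.

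Thresholding removes the amplification.

**Theorem 3.** *In any $\kappa$-NMPG, Algorithm 2 with $0<\beta\le1/(4\Lambda)$ stops moving within $O(n/(\beta\delta^2))$ rounds, and*
$$\limsup_{M\to\infty}\text{Avg-Grad}(M)\le2\delta=\tilde O(\gamma^{2\kappa}).$$

Finally, we identify the floor imposed by the class of games itself.

**Theorem 4.** *Every $\kappa$-NMPG has a localized policy with all Nash gaps at most $\delta$. Conversely, if $\kappa_r\ge1$ and $L\ge4\kappa+2$, there is a $\kappa$-NMPG in which every sequence of localized policies has $\text{Avg-Nash-Regret}(M)\ge\gamma^{2\kappa+9}/2$ for all $M$.*

The game in Theorem 4 is not gradient dominated. Its lower bound concerns the full class of NMPGs.

### 5.3 Proof Sketch

**Analysis of the Upper Bound.** We use the Lyapunov function $\sum_jw_j^2\varphi_j$, with weights equal to one at the agent of interest. Non-potential interactions contribute an error $\delta^2\sum_jw_j^2$. Variation of the weights contributes the sum of $(w_i-w_j)^2$ over edges. Both can be made small in dimensions one and two.

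**Analysis of the Lower Bound.** The mean actions of two players encode a point near a circle, which we call a rotor. The potential couples rotors like gears, so that their angular velocities behave like currents in an electrical network. A bet on a distant agent acts as a motor with torque about $\gamma^{2\kappa}$ and power about $\gamma^{4\kappa}$. Many motors feed a grid through speed-reducing gears, and the grid drives one output rotor through speed-increasing gears.

If the network has effective resistance $\mathcal R$, suitable gear ratios make the output turn at speed $\Omega(\mathcal R^{-1/2})$. Its players then have gradients of that order forever. A grid large enough to hold the motors has resistance about $\gamma^{-2\kappa}$, $\kappa$ and $1$ in dimensions one, two and three. The main difficulty is to keep the gears engaged for all time, which Lemma 4 achieves with an invariant region.

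## 6 Conclusion

Requiring potentials only on balls of radius $\kappa$ changes each agent's incentives by an exponentially small amount. IPG can amplify this into a floor that decays polynomially in the plane and does not decay at all in dimension three. A threshold on the gradient prevents the amplification.

Our results concern exact gradients. The trajectory in Theorem 2(a) relies on symmetric initialization. Theorem 2(b) removes that requirement but squares the regret bound. We do not determine the effect of persistent sampling noise, or the exact power of $\kappa$ when $d=1$.

# Appendices

Throughout, $\Delta$ denotes the increment over one iteration.

## A Proof of Theorem 1

We use the bounds $\|g_i\|\le\Lambda$ and $\|\nabla_jg_i\|\le\psi_{ij}$ from Lemma 6 (Appendix D.1). The first settles the case $d\ge3$, and lets us assume that $\kappa$ is large when treating $d=1,2$.

Fix an agent $o$ and nonnegative weights $w$ with $w_o=1$. Define
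$$W=\sum_jw_j^2\varphi_j,\qquad X^2=\sum_iw_i^2\|g_i\|^2,\qquad\mathcal D=\sum_{i,j}\psi_{ij}(w_i-w_j)^2 .$$
By Lemma 1, at every $\theta$,
$$\|\nabla_iW-w_i^2g_i\|\le\delta w_i^2+\sum_j\psi_{ij}|w_i^2-w_j^2|.$$
Along one update, $g_i$ changes by at most $\beta\sum_j\psi_{ij}\|g_j\|$. Integrating along the update gives
$$\frac{\Delta W}{\beta}\ge X^2-\beta\sum_{i,j}\psi_{ij}w_i^2\|g_i\|\|g_j\|-\delta\sum_iw_i^2\|g_i\|-\sum_{i,j}\psi_{ij}|w_i^2-w_j^2|\,\|g_i\|. \tag{2}$$

We have $w_i\|g_j\|\le w_j\|g_j\|+\Lambda|w_i-w_j|$ and $|w_i^2-w_j^2|\le2w_i|w_i-w_j|+(w_i-w_j)^2$. By (1) and Cauchy–Schwarz, the three subtracted terms in (2) are at most
$$\beta\big(\Lambda X^2+\Lambda^{3/2}X\sqrt{\mathcal D}\big),\qquad\delta\|w\|X,\qquad2X\sqrt{\Lambda\mathcal D}+\Lambda\mathcal D,$$
respectively. Since $\beta\Lambda\le1/4$, Young's inequality yields
$$\Delta W/\beta\ge X^2/2-O(\delta^2\|w\|^2+\mathcal D).$$
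The function $W$ is bounded and $X\ge\|g_o\|$. Summing over iterations gives
$$\limsup_{M\to\infty}\frac1M\sum_{m<M}\|g_o(\theta(m))\|^2=O(\delta^2\|w\|^2+\mathcal D). \tag{3}$$

Let $\mathcal E$ be the sum of $(w_i-w_j)^2$ over the edges of the torus. A translation $v$ of length $r$ is a composition of $r$ unit translations, so $\sum_i(w_{i+v}-w_i)^2\le r^2\mathcal E$. Hence $\mathcal D=O(\mathcal E)$. We now make three choices of weights.

- For $w\equiv1$, the right side of (3) is $O(n\delta^2)$.
- For $d=1$, take $w_i=(1-\delta\operatorname{dist}(o,i))_+$. Then $\|w\|^2=O(1/\delta)$ and $\mathcal E=O(\delta)$, so (3) is $O(\delta)=O(\kappa^2\gamma^{2\kappa})$.
- For $d=2$, take $R=\gamma^{-\kappa}$ and $w_i=\big(1-\log(1+\operatorname{dist}(o,i))/\log R\big)_+$. Then $\|w\|^2=O(R^2)$ and $\mathcal E=O\big(\sum_{1\le r\le R}r/(r\log R)^2\big)=O(1/\log R)$, so (3) is $O(1/\kappa)$.

Jensen's inequality and a maximum over the finitely many agents $o$ complete the proof. ∎

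## B Proof of Theorem 2

We first analyze a dynamical system on complex variables, and then realize it as IPG. In Appendices B.1–B.3, implied constants depend only on $d$.

### B.1 The Rotor Network

**Parameters.** Let
$$b=16(d+2),\qquad q=\Big\lceil\frac{2\kappa+1}{b}\Big\rceil,\qquad k=\lceil2\kappa\log_2(1/\gamma)\rceil,\qquad\lambda=q+k+1 .$$
For large $\kappa$ we have $\lambda^{d+1}\le2^k$. Set
$$k'=\begin{cases}\lceil\tfrac12\log_2(\lambda2^k)\rceil,&d=1,\\ \lceil\tfrac12\log_2k\rceil,&d=2,\\1,&d\ge3,\end{cases}\qquad N=\lambda4^{k-k'},\qquad R=\max\big\{\lambda,\lceil(2\lambda N)^{1/d}\rceil\big\}.$$
Then $1\le k'\le k$.

**The Graph.** We build a directed graph in which each vertex $v$ has a *scale* $h_v$. It has three parts.

- The *backbone* is the grid $\{0,\dots,R\}^d$, oriented arbitrarily, with all scales equal to one.
- There are $N$ *drive arms*. Each is a directed path $v_0,\dots,v_\lambda$ with $h_{v_t}=\max\{2^{-k},2^{t-\lambda}\}$. The arms end at distinct backbone vertices whose first coordinates are positive multiples of $\lambda$. There are at least $R^d/(2\lambda)\ge N$ such vertices. We call $v_0$ a *source*, the edge $e=v_0v_1$ a *motor*, and the edge $e^*=v_qv_{q+1}$ its *sensor*.
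- The *output arm* is a directed path starting at the origin of the backbone, with scales $1,\frac12,\dots,2^{-k'}$. Its last vertex is the *sink*, and its last edge is denoted $\mathrm{out}$.

All vertices other than the sources and the sink are *junctions*. Degrees are at most $2d+1$. For an edge $e$ from $e^-$ to $e^+$, let $h_e=\max\{h_{e^-},h_{e^+}\}$. For a junction $v$, let $B_{ve}=\pm h_e/h_v$ if $v=e^\pm$, and $B_{ve}=0$ otherwise. The nonzero entries of $B$ are $\pm1$ or $\pm2$.

**Lemma 3.** *There is a unit flow $I$ from the set of sources to the sink with $\sum_eI_e^2/h_e^2=O(4^{k'})$.*

*Proof.* Send $1/N$ along each drive arm. These arms contribute at most $\lambda4^k/N=4^{k'}$. The output arm contributes at most $4^{k'}$.

Between any two vertices of $\{0,\dots,R\}^d$ there is a unit flow whose sum of squares is $O(R)$ for $d=1$, $O(\log R)$ for $d=2$, and $O(1)$ for $d\ge3$ (Lyons and Peres, 2016, Chapter 2). Average such flows from the ends of the drive arms to the origin. By convexity, the average obeys the same bound. For $d=1$ we have $N\le2^k$, so $R\le2\lambda2^k\le2\cdot4^{k'}$. For $d=2$ we have $\log R=O(k)=O(4^{k'})$. ∎

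**The Dynamics.** Each edge carries a *rotor* $z_e\in\mathbb C$. With $K=10d+6$ and $v$ ranging over junctions, define
$$Z_v=\prod_{e:\,e^+=v}z_e^{|B_{ve}|}\prod_{e:\,e^-=v}\bar z_e^{\,|B_{ve}|},\qquad F(z)=-\frac12\sum_v(\operatorname{Im}Z_v)^2-\frac K8\sum_e(|z_e|^2-1)^2 .$$
The polynomial $F$ has degree at most four in each real coordinate.

Let $\epsilon>0$ be a sufficiently small constant depending only on $d$, and put $\alpha=\epsilon^2$. The force on rotor $e$ is
$$f_e=\frac{\partial F}{\partial\operatorname{Re}z_e}+\mathrm i\,\frac{\partial F}{\partial\operatorname{Im}z_e}+\begin{cases}\mathrm i\,\alpha h_ez_{e^*},&e\text{ a motor},\\0,&\text{otherwise.}\end{cases}$$
For a fixed $\eta\in(0,\epsilon]$, we consider any sequence $z(m)$ such that
$$|\Delta z_e-\eta f_e|\le\epsilon\eta|f_e|\quad\text{for all }e,\text{ whenever }\max_e|z_e|\le2. \tag{4}$$

**Polar Coordinates.** Write $z_e=\exp(\zeta_e)$ with $\zeta_e=\sigma_e+\mathrm i\phi_e$. Along a trajectory, $\Delta\zeta_e$ is the principal logarithm of $z_e(m+1)/z_e(m)$. With $u_v=\sum_eB_{ve}\phi_e$ and $\Sigma_v=\sum_e|B_{ve}|\sigma_e$, we have $\operatorname{Im}Z_v=\exp(\Sigma_v)\sin u_v$.

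Define the *voltage* at a junction by
$$y_v=\frac{\exp(2\Sigma_v)\sin(2u_v)}{2h_v},$$
and set $y_v=\alpha$ at the sources and $y_v=0$ at the sink. Let
$$\Psi=F+\alpha\sum_{e\text{ motor}}h_e\phi_e .$$
Its partial derivatives are
$$\tau_e:=\frac{\partial\Psi}{\partial\phi_e}=h_e(y_{e^-}-y_{e^+}), \tag{5}$$
$$\rho_e:=\frac{\partial\Psi}{\partial\sigma_e}=-\frac K2\exp(2\sigma_e)\big(\exp(2\sigma_e)-1\big)-\sum_v|B_{ve}|\exp(2\Sigma_v)\sin^2u_v . \tag{6}$$
Put $\Gamma_e=\rho_e+\mathrm i\tau_e$. The chain rule gives $\bar z_ef_e=\Gamma_e+\chi_e$, where $\chi_e=\mathrm i\alpha h_e(\bar z_ez_{e^*}-1)$ for a motor and $\chi_e=0$ otherwise.

### B.2 An Invariant Region

Call a configuration *locked* if both of the following hold.

- **(L1)** $|\sigma_e|\le\epsilon$ for every edge, and $|u_v|\le\epsilon$ for every junction.
- **(L2)** For each of the two choices $p=2\alpha-y$ and $p=2\alpha+y$, we have $p_v\ge0$ at every vertex and $|\rho_e|\le h_e(p_{e^-}+p_{e^+})$ on every edge.

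At $\zeta=0$ all these inequalities are strict, so a neighborhood of $\zeta=0$ is locked.

**Lemma 4.** *A sequence that satisfies (4) and starts locked stays locked.*

*Proof.* Consider one step from a locked configuration.

**Size of the step.** Condition (L2) gives $|y_v|\le2\alpha$ and $\Gamma_e=O(\alpha h_e)$. By (L1), the definition of $y_v$, and (6),
$$u_v=O(\alpha h_v),\qquad\sigma_e=O(\alpha h_e). \tag{7}$$
For a motor $e$ we have $\phi_e-\phi_{e^*}=\sum_{t=1}^qu_{v_t}$, and these junctions all have scale $2^{-k}$. Thus $\bar z_ez_{e^*}=1+O(\alpha\lambda2^{-k})$. Since $\lambda^2\le2^k$,
$$\chi_e=O(\alpha^2h_e/\lambda). \tag{8}$$
Dividing (4) by $z_e$ and taking logarithms gives
$$\Delta\zeta_e=\eta\Gamma_e+O(\eta)\big(\epsilon|\Gamma_e|+|\chi_e|\big). \tag{9}$$
In particular, $\Delta\zeta_e=O(\alpha)$. By (7) and $\alpha=\epsilon^2$, condition (L1) holds on the whole segment from $\zeta$ to $\zeta+\Delta\zeta$.

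**Voltage constraints.** Fix either choice of $p$, and let $P_e=p_{e^-}+p_{e^+}$. By (5) and (L2), both $|\tau_e|$ and $|\rho_e|$ are at most $h_eP_e$. A motor has $P_e\ge\alpha$ because of its source. So (8) and (9) imply
$$\Delta\zeta_e=\eta\Gamma_e+O(\epsilon\eta h_eP_e). \tag{10}$$
At a junction, the mean value theorem and (L1) give
$$h_v\Delta y_v=\Delta u_v+O(\epsilon)\big(|\Delta u_v|+|\Delta\Sigma_v|\big).$$
If $e$ joins $v$ to $v'$, then (5) gives $B_{ve}\tau_e/h_v=B_{ve}^2(y_{v'}-y_v)$. Hence
$$\begin{aligned}\Delta p_v&=\eta\sum_{e=\{v,v'\}}\Big[B_{ve}^2(p_{v'}-p_v)+O(\epsilon)(p_v+p_{v'})\Big]\\&\ge\frac\eta2\sum_{v'\sim v}p_{v'}-(K-1)\eta\,p_v .\end{aligned} \tag{11}$$
Here we used $1\le B_{ve}^2\le4$ and $K-1=5(2d+1)$. Since $K\eta\le1$ for small $\epsilon$, the value $p_v$ stays nonnegative. At the sources and the sink it does not change.

**Radial constraints.** Let $S_e=\sum_v\sum_{v'\sim v}p_{v'}$, where $v$ ranges over the endpoints of $e$ that are junctions. By (11),
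$$P_e+\Delta P_e\ge(1-K\eta)P_e+\eta P_e+\frac\eta2S_e. \tag{12}$$
The mean value theorem applied to (6) gives
$$\Delta\rho_e=-K\Delta\sigma_e+O(\epsilon)\sum_{e'}|\Delta\zeta_{e'}|,$$
where $e'$ ranges over $e$ and the edges sharing a junction with it. These edges satisfy $h_{e'}\le2h_e$ and $\sum_{e'}P_{e'}=O(P_e+S_e)$. Therefore (10) yields
$$|\rho_e+\Delta\rho_e|\le(1-K\eta)h_eP_e+O(\epsilon\eta h_e)(P_e+S_e).$$
For small $\epsilon$, (12) shows that this is at most $h_e(P_e+\Delta P_e)$. Thus (L2) is preserved. ∎

### B.3 Speed of the Output Rotor

**Lemma 5.** *A sequence that satisfies (4) and starts locked has*
$$\liminf_{M\to\infty}\frac1M\sum_{m<M}|f_{\mathrm{out}}(z(m))|=\Omega(\alpha2^{-k'}).$$

*Proof.* By Lemma 4, every iterate is locked. Let $I$ be the flow of Lemma 3. Summation by parts and (5) give, at every iterate,
$$\alpha=\sum_eI_e(y_{e^-}-y_{e^+})=\sum_e\frac{I_e}{h_e}\tau_e .$$
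By Cauchy–Schwarz, $\|\Gamma\|^2=\Omega(\alpha^24^{-k'})$. By (8),
$$\|\chi\|^2=O(N\alpha^44^{-k}/\lambda^2)=O(\alpha^44^{-k'})=O(\alpha^2\|\Gamma\|^2).$$
Thus (9) gives $\|\Delta\zeta-\eta\Gamma\|=O(\epsilon\eta\|\Gamma\|)$.

On the convex set (L1), the Hessian of $\Psi$ has $O(1)$ nonzero entries per row, each of size $O(1)$. Its operator norm is therefore $O(1)$. Since $\Gamma$ is the gradient of $\Psi$ and $\eta\le\epsilon$,
$$\Delta\Psi\ge\frac\eta2\|\Gamma\|^2=\Omega(\eta\alpha^24^{-k'}). \tag{13}$$

In the sum $\sum_vh_vu_v$ over junctions, every edge between two junctions cancels. What remains is
$$\sum_vh_vu_v=\sum_{e\text{ motor}}h_e\phi_e-h_{\mathrm{out}}\phi_{\mathrm{out}} .$$
Consequently $\Psi-\alpha h_{\mathrm{out}}\phi_{\mathrm{out}}=F+\alpha\sum_vh_vu_v$, which is bounded in time by (L1). As $h_{\mathrm{out}}=2^{1-k'}$, summing (13) gives
$$\liminf_{M\to\infty}\phi_{\mathrm{out}}(M)/M=\Omega(\eta\alpha2^{-k'}).$$
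Finally, (4) and (L1) give $|\Delta\phi_{\mathrm{out}}|\le2\eta|f_{\mathrm{out}}|$. ∎

### B.4 Realization as an NMPG

**Placement.** To each $v\in\{0,\dots,R\}^d$ associate a *cell* consisting of the $8(d+2)$ sites $bv+2t\mathbf e$ with $0\le t<b/2$. Assign rotors to cells as follows.

- A backbone edge goes to the cell of its lower endpoint.
- The successive edges of the drive arm ending at $v$ go to the cells $v-\lambda\mathbf e,\dots,v-\mathbf e$.
- The successive edges of the output arm go to the cells $0,\mathbf e,\dots,(k'-1)\mathbf e$.

Each cell receives at most $d+2$ rotors. Give each rotor eight sites of its cell, four for its real part and four for its imaginary part. Drive-arm rotors always use the first eight sites. The real part comes first, except in sensors, where the two halves are exchanged.

Let $\ell=bq$, so that $2\kappa<\ell\le2\kappa+b$. Translation by $\ell\mathbf e$ takes the real sites of a motor to the imaginary sites of its sensor, and its imaginary sites to the real sites of its sensor.

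Rotors that share a junction lie in cells at distance at most two. So the range condition of Lemma 2 will hold with $\kappa_r=3b+1$. Also $\lambda=O(\kappa)$ and $R^d=O(\lambda^24^k)=O(\kappa^2\gamma^{-4\kappa})$. For large $C$, the hypothesis on $n$ therefore ensures $L\ge\max\{b(R+1),2\ell\}$. The choice of $k'$ gives
$$2^{-k'}=\Omega(E_d(\kappa)). \tag{14}$$

**Proof of part (b).** Make the first site in each group of four a player. Let $x_e'$ and $x_e''$ be the variables of the real and imaginary players of rotor $e$. Set
$$z_e=1+\frac{x_e'+\mathrm ix_e''}{\epsilon},\qquad U(x)=c_0F(z)+\frac{c_0\alpha}{\epsilon}\sum_{e\text{ motor}}h_ex_e'' .$$
For a motor $e$, give the real player the stake $-c_0\alpha h_e/\epsilon^2$ and the imaginary player the stake $c_0\alpha h_e/\epsilon^2$. Each has its partner at offset $\ell\mathbf e$.

Motors have $h_e=2^{-k}\le\gamma^{2\kappa}\le\gamma^{\ell-b}$. So for a sufficiently small constant $c_0\le\epsilon^3$, depending only on $d$ and $\gamma$, Lemma 2 applies, even with $4U$ in place of $U$.

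Write $D_i=\partial J_i/\partial x_i$. By construction, the two players of rotor $e$ satisfy
$$D_e'+\mathrm iD_e''=\frac{c_0}{\epsilon}f_e. \tag{15}$$
Under softmax, $x_i=\tanh\vartheta_i$ with $\vartheta_i=(\theta_{i,\star,1}-\theta_{i,\star,-1})/2$. All other parameters have zero gradient. Hence
$$\|g_i\|=\frac{(1-x_i^2)|D_i|}{\sqrt2},\qquad\Delta\vartheta_i=\frac\beta2(1-x_i^2)D_i. \tag{16}$$

Suppose $\max_e|z_e|\le2$. Then $|x_i|\le3\epsilon$ and $\Delta\vartheta_i=O(\epsilon^2)$, with a constant depending only on $d$. It follows that $\Delta x_i=(1+O(\epsilon^2))\beta D_i/2$. By (15), IPG satisfies (4) with $\eta=\beta c_0/(2\epsilon^2)\le\epsilon$.

Every $\theta(0)$ close enough to $0$ gives a locked configuration. Lemma 5 and (14)–(16), applied to the two players of the output rotor, show that $\liminf_M\text{Avg-Grad}(M)=\Omega(E_d(\kappa))$.

By Lemma 6, $J_i$ is $\Lambda$-smooth in $\theta_i$. The deviation to $\theta_i+g_i/\Lambda$ therefore gains at least $\|g_i\|^2/(2\Lambda)$. Jensen's inequality gives the regret bound in (b).

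**Proof of part (a).** Now make all four sites in each group players, and regard them as replicas of one variable. In $U$, replace each power $x^t$ by the average of the products of $t$ distinct replicas of $x$, and multiply the resulting polynomial by four. Give each motor replica the same stake as before, with its partner at offset $\ell\mathbf e$. Lemma 2 again applies.

When the replicas of every variable agree, the derivative of the averaged product with respect to one replica is $tx^{t-1}/4$. So each replica has the same $D_i$ as the corresponding player in part (b). Starting from $\theta(0)=0$, the replicas remain equal by induction and follow the trajectory analyzed above. In particular $|x_i|\le3\epsilon\le1/4$, so all action probabilities are at least $1/3$.

The new polynomial is multilinear, so $J_i$ is affine in $x_i$ and $\text{NE-Gap}_i=|D_i|-D_ix_i$. By (16),
$$\text{NE-Gap}_i=\frac{\sqrt2\,\|g_i\|}{1+x_i\operatorname{sign}D_i}\in\big[\|g_i\|,\ 2\|g_i\|\big].$$
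Non-players have zero gap. This proves Assumption 1 with $H=2$ and turns the lower bound on gradients into the claimed bound on regret. ∎

## C Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3

Let $\tilde g_i=g_i$ if $\|g_i\|>2\delta$, and $\tilde g_i=0$ otherwise. Integrating along the update and using Lemmas 1 and 6,
$$\Delta\Phi\ge\beta\sum_i\|\tilde g_i\|\Big(\|\tilde g_i\|-\delta-\beta\sum_j\psi_{ij}\|\tilde g_j\|\Big)\ge\beta\Big(1-\frac12-\beta\Lambda\Big)\sum_i\|\tilde g_i\|^2 .$$
Each round in which some agent moves therefore raises $\Phi$ by at least $\beta\delta^2$. Since $|\Phi|\le n/(1-\gamma)$, a round with no movement occurs within $O(n/(\beta\delta^2))$ rounds. From then on the iterate is fixed and every gradient has norm at most $2\delta$. ∎

### C.2 Proof of Theorem 4

The function $\Phi$ of Lemma 1 attains its maximum on the compact set of localized policies. At a maximizer, no agent can gain more than $\delta$.

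For the converse, apply Lemma 2 with $\ell=2\kappa+1$ and two players $A=0$ and $B=\ell\mathbf e$, each the partner of the other. Take
$$U=\frac{\gamma^8}2(x_A^2+x_B^2),\qquad\omega_A=-\omega_B=\omega:=\frac{\gamma^{\ell+8}}2 .$$
Each objective is convex in the player's own variable, so it is maximized at $\pm1$. Hence
$$\begin{aligned}\text{NE-Gap}_A&=\tfrac{\gamma^8}2(1-x_A^2)+\omega(|x_B|-x_Ax_B),\\ \text{NE-Gap}_B&=\tfrac{\gamma^8}2(1-x_B^2)+\omega(|x_A|+x_Ax_B).\end{aligned}$$
Since $\gamma^8/2\ge\omega$ and $1-x^2+|x|\ge1$ on $[-1,1]$, the two gaps sum to at least $2\omega$ at every policy. Along any sequence, one of the two averages is therefore at least $\omega$. ∎

## D Supporting Results

### D.1 Decay of Influence

The following is a form of the exponential decay property of Qu et al. (2022).

**Lemma 6.** *For all $i,j$, we have $\|\nabla_jJ_i\|\le\psi_{ij}/2$ and $\|\nabla_jg_i\|\le\psi_{ij}$. An arbitrary change in the policy of $j$ changes $J_i$ by at most $\psi_{ij}/2$. An arbitrary change in $\theta_j$ changes $g_i$ by at most $\psi_{ij}$ in norm. In particular, $\|g_i\|\le\Lambda$.*

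*Proof.* Let $R_{i,t}=\mathbb E[r_i(s(t),a(t))]\in[0,1]$. Transitions and policies are local, so $R_{i,t}$ does not depend on the policy of $j$ when $t<\operatorname{dist}(i,j)-\kappa_r$.

The logarithm of a softmax probability has gradient norm at most $\sqrt2$ and Hessian norm at most one. Each agent contributes $t+1$ such probabilities to the likelihood of a trajectory up to time $t$. Differentiating that likelihood gives, for all $j,j'$,
$$\|\nabla_jR_{i,t}\|\le\sqrt2(t+1),\qquad\|\nabla_j\nabla_{j'}R_{i,t}\|\le3(t+1)^2 .$$
Multiplying by $\gamma^t$ and summing over $t\ge\max\{0,\operatorname{dist}(i,j)-\kappa_r\}$ proves each claim. ∎

### D.2 Proof of Lemma 1

Number the agents $1,\dots,n$. Let $\xi^{\le j}$ agree with $\xi$ on agents $1,\dots,j$ and be uniform on the others. Define
$$\varphi_j(\xi)=J_j(\xi^{\le j})-J_j(\xi^{\le j-1}).$$
The stated bounds on $\varphi_j$ follow from $0\le J_j\le1/(1-\gamma)$ and Lemma 6.

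Let $\partial_i$ denote either $\nabla_i$ or the difference under a fixed unilateral deviation of agent $i$. Then $\partial_i\varphi_j=0$ for $j<i$, and $\partial_i\varphi_i=(\partial_iJ_i)(\xi^{\le i})$. Telescoping gives
$$\partial_iJ_i-\partial_i\Phi=\sum_{j>i}\Big[(\partial_iJ_i)(\xi^{\le j})-(\partial_iJ_i)(\xi^{\le j-1})-\partial_i\varphi_j\Big].$$

If $\operatorname{dist}(i,j)\le2\kappa$, some ball $N_o^\kappa$ contains both agents. Then $\varphi_j=\Phi_o(\xi^{\le j})-\Phi_o(\xi^{\le j-1})$ and $\partial_i\Phi_o=\partial_iJ_i$, so the bracket vanishes. Every other bracket has norm at most $2\psi_{ij}$ by Lemma 6. The lemma follows from (1). ∎

### D.3 Proof of Lemma 2

The initial state is deterministic. Every non-player has zero reward and a clock that counts from $0$ to $\ell+9$ and then stops. Player $i$ has state space $\{\star\}\cup\{\pm1\}^2$. Its transitions and rewards read the time from its neighbor $i+\mathbf e$, which we call its *recorder*. Its policy sees only its own state.

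**Sampling.** At times $0,2,4,6$, the player is in state $\star$. If it plays $a$, its next state is $(a,a)$, and its recorder then stores $a$. After times $1,3,5$ it returns to $\star$, and after time $7$ it keeps its state for one step. Actions in other states have no effect. At time $8$, the recorder of $i$ holds four samples of mean $x_i$. All samples of all players are independent.

**Transport.** Every non-player also carries two message bits. From time $8$ on, a player's state serves as its two message bits. At each step, every agent $j$ copies the first bit from $j+\mathbf e$ and the second from $j-\mathbf e$. At time $\ell+8$, a player with a partner holds the partner's fourth sample.

**Rewards.** Let $\hat U_i$ be $U_i$ with each power $x_j^t$ replaced by the product of the first $t$ samples of player $j$. Player $i$ receives $\frac12+\gamma^{-8}\hat U_i$ at time $8$. If it has a partner, it receives $\frac12+\gamma^{-\ell-8}\omega_i\,aa^*$ at time $\ell+8$, where $a$ and $a^*$ are the fourth samples of $i$ and $i^*$. All other rewards are zero. These rewards lie in $[0,1]$, depend only on states in $N_i^{\kappa_r}$, and give the stated objectives.

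**Local potentials.** Define
$$\Phi_o=U+\sum_{\text{players }j\in N_o^\kappa}\omega_jx_jx_{j^*} .$$
If $j\in N_o^\kappa$ has a partner, then $\operatorname{dist}(j,j^*)=\ell>2\kappa$, so $j^*\notin N_o^\kappa$. Hence, for a player $j\in N_o^\kappa$, the terms of $\Phi_o$ that contain $x_j$ are exactly $U_j+\omega_jx_jx_{j^*}$. Non-players cannot deviate. This verifies Definition 1. ∎

### D.4 The Decay Assumption on Local Potentials

Zhou et al. (2023) assume that changing the parameters of agents outside $N_o^\kappa$ changes $\Phi_o$ by at most $\nu(\kappa)\max_j\|\theta_j'-\theta_j\|$.

Suppose $L\ge4\kappa+2$, and let $i\ne j$. Some ball $N_o^\kappa$ contains $i$ but not $j$. Indeed, take $o=i$ if $\operatorname{dist}(i,j)>\kappa$, and otherwise move $\kappa$ steps from $i$ along the first axis, away from $j$.

The gain of $i$ from any fixed deviation is a difference of two values of $\Phi_o$. Replacing $\theta_j$ by $\theta_j'$ therefore changes that gain by at most $2\nu(\kappa)\|\theta_j'-\theta_j\|$. Thus $\nu(\kappa)$ bounds the strategic interaction between every pair of agents, including adjacent ones.
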